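# Perfect Privacy in Cascade: Erasing $k$ Secrets One at a Time Costs $\log k+O(1)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curator holds a record of a random variable $Y$. Private variables $X_1,X_2,\ldots$ are declared one at a time, and after each declaration the record must be overwritten by one that is statistically independent of the new variable. The curator observes only the current record and does not know the future declarations. For $k$ binary private variables, the cascade of Rassouli and Gündüz loses at most $k$ bits about $Y$, whereas $\log(k+1)$ bits are sufficient, and sometimes necessary, if all the variables are declared together. It is shown here that a single cascade loses at most $\log k+10$ bits, for every source, every sequence of declarations and all $k$ simultaneously. For general alphabets, $k$ is replaced by a rank. A second cascade attains exact independence in polynomial time, with a loss of $2\log k+O(\log\log|\mathcal Y|)$ bits. Conversely, a loss of $\log k-2$ bits can be forced even when one bit suffices in hindsight. Finally, long records are shown to be necessary, which implies that the earlier cascade can lose almost all of the attainable utility under every ordering of its stages.

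## I. Introduction

Suppose that Alice stores a record of some useful data $Y$, to be handed to Bob at an unknown date. From time to time, she is told that a further attribute is private. From that moment on, she may not hold anything that depends on this attribute. She must therefore overwrite her record, and she cannot return to the original data when the next attribute is declared. We ask how much of $Y$ can survive a long sequence of such erasures.

A single erasure is the problem of *perfect privacy* under public data observation [1], [2]. Given $(X,Y)\sim p_{XY}$, one seeks $U$ such that $X-Y-U$ is a Markov chain and $U$ is independent of $X$. The utility is $I(Y;U)$, and we call $H(Y|U)=H(Y)-I(Y;U)$ the *loss*. The basic guarantee is the rank bound of [2] (see also [1, Section V]):

$$
\min_{X-Y-U,\ X\perp U}H(Y|U)\le\log\operatorname{rank}(\mathbf P_{X|Y}).\tag{1}
$$

Now let $X_1,\ldots,X_k$ be private, and let $r_k$ be the rank of the matrix obtained by stacking $\mathbf P_{X_1|Y},\ldots,\mathbf P_{X_k|Y}$. Applying (1) to $X=(J,X_J)$, with an independent uniform index $J$, gives a record that is independent of each $X_i$ and loses at most $\log r_k$ bits. For binary variables, $r_k\le k+1$. This solution needs access to $Y$ after all the variables have been declared.

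Rassouli and Gündüz [1, Proposition 3] proposed to reach perfect privacy through a cascade, in which each stage removes one binary variable from the output of the preceding stage. A stage loses at most one bit, so $k$ stages lose at most $k$ bits. To our knowledge, adding the losses of the stages is the only general guarantee available for a cascade. It is exponentially weaker than the rank bound.

The difficulty is that every posterior of $Y$ at one stage must be an average of posteriors from the preceding stage. It is not enough for the supports to be nested, as in nested quadrature rules [3], because the weights cannot be chosen afresh. Whatever an early stage discards is lost, although later declarations may show that something else should have been discarded.

The single-stage problem has a large literature. The privacy funnel is introduced in [4], its perfect-privacy limit is studied in [2], [5], and several variables are protected simultaneously in [6]. A related formulation for concept erasure appears in [7], and NP-hardness of the privacy funnel is proved in [8]. Sequential models have also been considered. In [9], the data handler retains the database between releases. In [10], a prediction is made fair for one observed attribute after another, and in [11], repeated projections protect against linear classifiers. These works do not bound the loss in the setting above.

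The results of this paper are as follows.

- There is a cascade with loss at most $\log r_k+10$ for all $k$ simultaneously (Theorem 1). Thus the rank bound survives, up to a universal constant, when the curator has neither the original data nor any knowledge of the future. This appears to be new even if the whole sequence is known in advance.
- Logarithmic loss is attainable in polynomial time, with exact independence (Theorem 2).
- The term $\log k$ is also the unavoidable regret with respect to the best mechanism in hindsight. If a leakage of $\epsilon\le1$ per binary variable is allowed, the worst-case loss is $\log\min\{k,1/\epsilon\}$ up to an additive constant (Theorem 3 and Corollary 1).
- A good cascade needs a record whose length is nearly linear in $k$. As a consequence, the cascade of [1] can retain only $O(\log\log|\mathcal Y|)$ bits where $\log|\mathcal Y|-O(\log\log|\mathcal Y|)$ bits are attainable (Theorem 4 and Corollary 2).

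The proof of Theorem 1 borrows two tools from other areas: the bisection method of Payne–Weinberger and Lovász–Simonovits [12], [13], and the argument behind the quantum union bound [14]–[16]. They are combined with a redundant encoding of $Y$ in a tree of Gaussian variables.

**Notations.** The alphabets of $Y$, of the private variables and of the records are finite, and $N\triangleq|\mathcal Y|\ge2$. We write $[k]\triangleq\{1,\ldots,k\}$ and $(x)^+\triangleq\max\{x,0\}$. The symbols $\log$ and $\ln$ denote binary and natural logarithms, and information is in bits unless stated otherwise. A function is *centered* if it has mean zero. A Markov kernel $K$ acts on functions by $(Kh)(a)=\sum_{a'}K(a,a')h(a')$, and on signed measures by $(\sigma K)(a')=\sum_a\sigma(a)K(a,a')$. The identity operator is $\mathrm{Id}$.

## II. Preliminaries

**Definition 1.** Set $U_0\triangleq Y$. A *cascade* is a rule that selects, for every $k\ge1$, a channel $p_{U_k|U_{k-1}}$ as a function of $p_Y,p_{X_1|Y},\ldots,p_{X_k|Y}$, such that $X_k\perp U_k$ in the Markov chain

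$$
(X_1,X_2,\ldots)-Y-U_1-U_2-\cdots .
$$

An *$\epsilon$-cascade* is only required to satisfy $I(X_k;U_k)\le\epsilon$.

Any random seed kept by the curator counts as part of the record. By data processing, $U_k$ is independent of each of $X_1,\ldots,X_k$. Joint protection of several attributes is obtained by letting $X_k$ be the tuple of the first $k$ of them.

**Remark 1. (Elementary steps)** Say that a centered function $f$ of $Y$ is *erased* in $U$ if $\mathbb E[f(Y)|U]=0$. The erased functions form a linear space, which can only grow when $U$ is processed further. Moreover, $X_k\perp U$ if and only if the functions $p_{X_k|Y}(x|\cdot)-p_{X_k}(x)$ are erased for all $x$. We erase these one at a time, skipping any that lie in the span of the earlier ones. The stacked matrix has the constant function in its row space, so the first $k$ declarations take $r_k-1$ such *steps*.

**Remark 2. (Reduction to uniform bits)** Throughout, let

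$$
n\triangleq2\lceil\log N\rceil+3 .
$$

Divide $[0,1)$ into intervals of lengths $p_Y(y)$. Given $Y$, draw a uniform point from its interval, and let $S=(S_1,\ldots,S_n)$ be the first $n$ binary digits of this point. Then $S$ is uniform on $\mathcal S\triangleq\{0,1\}^n$. Fewer than $N$ values of $S$ fail to determine $Y$, so $H(Y|S)\le N2^{-n}\log N<0.1$. If $Y-S-U$ is a Markov chain, then

$$
H(Y|U)\le H(S|U)+0.1,\tag{2}
$$

and erasing $f(Y)$ is the same as erasing $\mathbb E[f(Y)|S]$. It therefore suffices to erase centered functions of $S$.

**Example 1.** Let $Z$ be a function of $Y$ that is uniform on $[k+1]$, and let $X_i=\mathbb 1_{\{Z=i\}}$ for $i\in[k]$. Any $U$ that is independent of each $X_i$ is independent of $Z$. Hence $H(Y|U)\ge H(Z|U)=\log(k+1)=\log r_k$, and the rank bound cannot be improved in general.

## III. An Optimal Cascade

The scheme stores $S$ in a large random object whose distribution never changes. Each step moves this object by a bounded amount in mean square, regardless of its dimension. The following lemma makes this possible.

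**Lemma 1.** Let $G$ be a standard Gaussian vector in $\mathbb R^M$, let $\xi$ be bounded and measurable with $\mathbb E\xi(G)=0$, and let $\delta>0$. There is a finite-valued function $C$ of $G$ such that

$$
\mathbb E[\xi(G)|C]=0,\qquad\mathbb E\|G-\mathbb E[G|C]\|^2\le1+\delta .
$$

*Proof.* See Appendix A. ∎

To keep the records finite, we use the quantizer

$$
Q(g)\triangleq\operatorname{sgn}(g)\min\{\lceil m|g|\rceil/m,\ m\}.
$$

The integer $m$ is chosen so large that a scalar standard Gaussian $G$ satisfies

$$
2^n\,\mathbb E(Q(G)-G)^2\le10^{-4},\qquad n\Pr\{|G|>m\}\le0.1.\tag{3}
$$

Let $\alpha$ be the law of $Q(G)$. It is symmetric, and its finite support $\mathcal A$ does not contain zero.

**Definition 2.** Let $M\le2^n$, and let $\psi_1,\ldots,\psi_M$ be the coordinate functions on $\mathcal A^M$. A Markov kernel $K$ on $\mathcal A^M$ is *gentle* if it is reversible with respect to $\alpha^M$, is positive semidefinite on $L^2(\alpha^M)$, and satisfies

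$$
\sum_{l=1}^M\langle\psi_l,(\mathrm{Id}-K)\psi_l\rangle\le1.05 .
$$

**Lemma 2.**

(i) For every centered function $\xi$ on $\mathcal A^M$, there is a gentle kernel $K$ with $K\xi=0$.

(ii) If a Markov chain starts from $\Omega_0\sim\alpha^M$ and uses gentle kernels $K_1,\ldots,K_t$, then $\mathbb E\|\Omega_t-\Omega_0\|^2\le4.2\,t$.

*Proof.* (i) Let $\Omega=Q(G)$, with $Q$ applied to each coordinate. Apply Lemma 1 to $\xi\circ Q$ with $\sqrt{1+\delta}=1.01$, and set

$$
K(a,a')\triangleq\sum_cp_{C|\Omega}(c|a)\,p_{\Omega|C}(a'|c).
$$

Then $\langle h,Kh'\rangle=\mathbb E\big[\mathbb E[h(\Omega)|C]\,\mathbb E[h'(\Omega)|C]\big]$ for all $h,h'$. Hence $K$ is reversible and positive semidefinite, and $K\xi=0$. By (3) and the triangle inequality,

$$
\sum_l\langle\psi_l,(\mathrm{Id}-K)\psi_l\rangle=\mathbb E\|\Omega-\mathbb E[\Omega|C]\|^2\le\mathbb E\|\Omega-\mathbb E[G|C]\|^2\le(0.01+1.01)^2<1.05 .
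$$

(ii) We follow the argument of [14]–[16]. Fix a coordinate function $\psi$, and put $\varphi_0=\psi$ and $\varphi_i=K_i\varphi_{i-1}$. Define

$$
\Delta\triangleq\langle\psi,\psi-\varphi_t\rangle,\qquad\eta\triangleq\sum_{i=1}^t\langle\psi,(\mathrm{Id}-K_i)\psi\rangle .
$$

By reversibility, $\mathbb E(\psi(\Omega_t)-\psi(\Omega_0))^2=2\Delta$. Since $0\preceq K_i\preceq\mathrm{Id}$, we have $K_i^2\preceq K_i$, and therefore

$$
\sum_i\langle\varphi_{i-1},(\mathrm{Id}-K_i)\varphi_{i-1}\rangle\le\|\psi\|^2-\|\varphi_t\|^2=2\Delta-\|\psi-\varphi_t\|^2\le2\Delta .
$$

Telescoping and the Cauchy–Schwarz inequality give

$$
\Delta=\sum_i\langle\psi,(\mathrm{Id}-K_i)\varphi_{i-1}\rangle\le\sqrt{2\eta\Delta}.
$$

Thus $2\Delta\le4\eta$, and summing over the coordinates proves the claim. ∎

The triangle inequality alone would give a bound of order $t^2$ in (ii). The linear bound is what yields the coefficient 1 in front of $\log k$. The next lemma converts displacement into loss.

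**Lemma 3.** If $A,B\sim\alpha$ and $\mathbb E(A-B)^2\le D$ for some $D>0$, then

$$
H(\operatorname{sgn}A\,|\,B)\le(6D)^{1/3}+0.1/n .
$$

*Proof.* See Appendix B. ∎

**Theorem 1.** For every $p_Y$, there is a cascade such that, for every sequence of private variables and every $k\ge1$,

$$
H(Y|U_k)\le\log\max\{r_k-1,1\}+10 .
$$

In particular, $H(Y|U_k)\le\log k+10$ if the private variables are binary.

*Proof.* The record consists of $n$ tables. Table $\Omega^{(j)}$ has $2^{j-1}$ entries in $\mathcal A$, indexed by $\{0,1\}^{j-1}$. We write $S^{j-1}=(S_1,\ldots,S_{j-1})$ and $\Omega^{(>j)}=(\Omega^{(j+1)},\ldots,\Omega^{(n)})$. The scheme is given in Algorithm 1, where all expectations refer to the current record.

> **Algorithm 1** (Cascade with optimal loss)
>
> *Encoding.* Draw all entries independently from $\alpha$. For each $j\in[n]$, reset the sign of the entry $\Omega^{(j)}(S^{j-1})$ to be positive if $S_j=1$ and negative otherwise. Discard $Y$ and $S$.
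>
> *Step for a centered function $f$.* For $j=n,n-1,\ldots,1$:
>
> 1. For each possible value $w$ of $\Omega^{(>j)}$, define $\xi_w(a)\triangleq\mathbb E[f(S)\,|\,\Omega^{(j)}=a,\ \Omega^{(>j)}=w]$.
> 2. For each $w$, fix a gentle kernel $K_w$ with $K_w\xi_w=0$.
> 3. Pass table $j$ through $K_w$, where $w$ is the actual value of $\Omega^{(>j)}$.

The kernels are non-random and depend only on the functions declared so far.

*Privacy.* Let $\mu$ be the law under which all entries are independent with law $\alpha$. Under $\mu$, the recursion

$$
S_j=\mathbb 1_{\{\Omega^{(j)}(S^{j-1})>0\}},\qquad j\in[n],\tag{4}
$$

produces uniform bits, and the encoder samples the conditional law of the tables given these bits. Hence the initial record has law $\mu$ and satisfies (4).

We claim that, just before table $j$ is processed, the record has law $\mu$ and $\mathbb E[f(S)|\Omega^{(>j)}]=0$. For $j=n$, the latter condition says that $f$ is centered. Suppose that the claim holds for $j$. The tables are independent under $\mu$, so each $\xi_w$ is centered, and Lemma 2(i) supplies $K_w$. Every $K_w$ preserves the law of table $j$, so the update preserves $\mu$. By reversibility, the updated table satisfies

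$$
\mathbb E[f(S)\,|\,\Omega^{(j)}=a',\ \Omega^{(>j)}=w]=(K_w\xi_w)(a')=0 .
$$

This is the claim for $j-1$. After table 1 has been processed, $f$ is erased in the whole record.

*Loss.* Let $U$ be the record after $t\ge1$ steps, and let subscripts count steps. Fix $j$. The updates of the tables above $j$ never read table $j$. Their entire trajectory is therefore independent of $\Omega^{(j)}_0$ and of the randomness used to update table $j$. Conditioned on that trajectory, table $j$ is a chain as in Lemma 2(ii). Hence

$$
\mathbb E\|\Omega_t^{(j)}-\Omega_0^{(j)}\|^2\le4.2\,t .
$$

In the same way, the pair $(\Omega^{(j)}_0,\Omega^{(j)}_t)$ is independent of the initial tables below $j$. By (4), those tables determine the uniform address $S^{j-1}$. It follows that

$$
A\triangleq\Omega_0^{(j)}(S^{j-1}),\qquad B\triangleq\Omega_t^{(j)}(S^{j-1})
$$

both have law $\alpha$, and that $\mathbb E(A-B)^2\le4.2\,t/2^{j-1}$. The sign of $A$ determines $S_j$, and $B$ is a function of $(S^{j-1},U)$. With $x\triangleq\log(25.2\,t)$, the chain rule and Lemma 3 give

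$$
H(S|U)=\sum_{j=1}^nH(S_j|S^{j-1},U)\le0.1+\sum_{i\ge0}\min\{1,2^{(x-i)/3}\}.
$$

Put $\theta=\lceil x\rceil-x$ and $c=(1-2^{-1/3})^{-1}<4.85$. The last sum equals $x+\theta+c\,2^{-\theta/3}$. This expression is convex in $\theta$ and equals $x+c$ at both $\theta=0$ and $\theta=1$, so it is at most $x+c$. By (2),

$$
H(Y|U)\le\log t+\log25.2+4.85+0.2<\log t+10 .
$$

If $t=0$, the record determines $S$ and the loss is below $0.1$. Remark 1 completes the proof. ∎

**Remark 3. (Length of the record)** Suppose that at most $t$ steps will be needed, and let $b=\lceil\log(26tn^3)\rceil$. Index table $j$ by only the first $\min\{j-1,b\}$ bits of $S$. The proof is unchanged, except that the term $(6D)^{1/3}$ of each shortened table is now bounded by $1/n$. The bound on the loss thus grows by at most one bit. Since $m=2^{O(n)}$ suffices in (3), the record occupies $O(t\log^5N)$ bits.

**Remark 4. (Squared error)** Without the quantizer, the proof of Lemma 2 applies directly to a standard Gaussian source $Y\in\mathbb R^M$. Any $k$ binary attributes, however nonlinear, can be erased in cascade with $U_k$ standard Gaussian and $\mathbb E\|Y-U_k\|^2\le4(1+\delta)k$, in every dimension.

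## IV. A Polynomial-Time Cascade

We do not know how to sample the kernels of Algorithm 1 efficiently. This section gives a different scheme, in which the dependence of the record on $S$ is tracked by a matrix of polynomial size.

The record is a list in $\mathcal S^M$. Initially, $S$ is placed at a uniformly random position, and the other entries are independent and uniform. Such lists are familiar from soft covering and convex splitting [17], [18], where they give approximate independence. Here the list is modified so that independence is exact.

In this section, $\mu$ is the uniform law on $\mathcal S^M$, and $\mathcal F$ is the space of centered functions on $\mathcal S$. For $g\in\mathcal F$, define a signed measure of total mass zero by

$$
\sigma_g(\omega)\triangleq\mu(\omega)\,\frac1M\sum_{i=1}^Mg(\omega_i).
$$

The initial list $\Omega$ satisfies $\mathbb E[g(S)\mathbb 1_{\{\Omega=\omega\}}]=\sigma_g(\omega)$.

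Say that a kernel $K$ *realizes* a linear map $T:\mathcal F\to\mathcal F$ if $\sigma_gK=\sigma_{Tg}$ for all $g\in\mathcal F$. Applying kernels in succession realizes the composition of their maps. If the kernels applied so far realize $T$, then every $f$ with $Tf=0$ is erased.

The first lemma turns an approximate realization into an exact one. We write $c\cdot g\triangleq\sum_sc(s)g(s)$.

**Lemma 4.** Let $K$ be a kernel, $T$ a linear map on $\mathcal F$, and $\beta\ge0$. Let $(W,c)$ be a random pair in $\mathcal S^M\times[-1,1]^{\mathcal S}$ such that

$$
\sigma_{Tg}(\omega)-(\sigma_gK)(\omega)=\beta\,\mathbb E[\mathbb 1_{\{W=\omega\}}\,c\cdot g]\qquad\text{for all }g\in\mathcal F,\ \omega\in\mathcal S^M.\tag{5}
$$

Let $R$ be the kernel that, on input $\omega$, draws $(W,c)$ and outputs $W$ with probability $(1+c(\omega_1))/2$, and a fixed list $\omega^\circ$ otherwise. Then, with $\kappa\triangleq2^{n+1}M\beta$, the *corrected kernel* $(K+\kappa R)/(1+\kappa)$ realizes $T/(1+\kappa)$.

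*Proof.* We have $\sum_\omega\sigma_g(\omega)=0$ and $\sum_\omega\sigma_g(\omega)c(\omega_1)=c\cdot g/(2^nM)$. Hence

$$
\kappa\,(\sigma_gR)(\omega)=\beta\,\mathbb E\big[(\mathbb 1_{\{W=\omega\}}-\mathbb 1_{\{\omega^\circ=\omega\}})\,c\cdot g\big].
$$

Summing (5) over $\omega$ gives $\beta\,\mathbb E[c\cdot g]=0$, so the term with $\omega^\circ$ vanishes. What remains is the right side of (5). ∎

We next define a *round*. Fix $\theta>0$ and a partition of $\mathcal S$ into at most four nonempty classes. For a class $A$, let $\pi_A=|A|/2^n$, and let $g_A$ be the mean of $g$ on $A$. For $s\in A$, put

$$
\rho(s)\triangleq(\pi_A-\theta)^+/\pi_A,\qquad g^\circ(s)\triangleq g(s)-g_A .
$$

The round draws a fresh list $W\sim\mu$ and marks each position $i$ independently with probability $\rho(W_i)$. Let $a_A$ be the number of entries of the old list in class $A$, and $b_A$ the number of marked entries of $W$ in class $A$. If $b_A>a_A$ for some $A$, the round *fails* and outputs $W$. Otherwise, it overwrites the marked entries of each class by old entries of that class, chosen at random without replacement, and outputs the result.

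**Lemma 5.** Let the old list have law $\mu$, and let $F$ be the event of failure.

(i) The output has law $\mu$, and $\Pr\{F\}\le4e^{-M\theta^2}$.

(ii) The expected fraction of old entries that are dropped is at most $4\theta+\Pr\{F\}$.

(iii) The kernel $K$ of the round satisfies (5) with $Tg=\rho g^\circ$ and $\beta=\Pr\{F\}$.

*Proof.* Let $\Omega$ and $\Omega'$ be the old and new lists, and $\mathcal M$ the set of marked positions. Let $\Gamma$ consist of $\mathcal M$, the classes of all entries of $\Omega$ and $W$, and the assignment of old positions to marked ones. Given $\Gamma$, all entries of $\Omega$ and $W$ are independent and uniform in their classes. No entry is used twice, so $(\Gamma,\Omega')$ has the same law as $(\Gamma,W)$. In particular, $\Omega'\sim\mu$.

The counts $a_A$ and $b_A$ are independent binomials with $M$ trials and success probabilities $\pi_A$ and $(\pi_A-\theta)^+$. If $\pi_A\le\theta$, then $b_A=0$. Otherwise, Hoeffding's inequality gives $\Pr\{b_A>a_A\}\le e^{-M\theta^2}$. This proves (i). Outside $F$, the round keeps $\sum_Ab_A$ old entries, and $\mathbb E\sum_Ab_A\ge M(1-4\theta)$. This proves (ii).

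For (iii), the description of the law given $\Gamma$ shows that

$$
\mathbb E\Big[\sum_ig(\Omega_i)\,\Big|\,\Gamma,\Omega'\Big]=\sum_Aa_Ag_A+\mathbb 1_{F^c}\sum_{i\in\mathcal M}g^\circ(\Omega_i').
$$

The first sum on the right has mean zero and is independent of $W$. Replacing $(\Gamma,\Omega')$ by $(\Gamma,W)$, we obtain

$$
(\sigma_gK)(\omega)=\mathbb E\Big[\mathbb 1_{\{W=\omega\}}\mathbb 1_{F^c}\,\frac1M\sum_{i\in\mathcal M}g^\circ(W_i)\Big].
$$

Without the factor $\mathbb 1_{F^c}$, the right side is $\sigma_{\rho g^\circ}(\omega)$, and $\rho g^\circ$ is centered. Let $A_i$ be the class of $W_i$, and set

$$
c=\frac1M\sum_{i\in\mathcal M}\Big(\mathbb 1_{\{W_i\}}-\frac{\mathbb 1_{A_i}}{|A_i|}\Big)\in[-1,1]^{\mathcal S}.
$$

Then (5) holds with $(W,c)$ drawn conditionally on $F$. If $\Pr\{F\}=0$, no correction is needed. ∎

**Theorem 2.** Let an integer $1\le t<N$ be given in advance, and let all pmfs be rational. There is a cascade that, as long as $r_k\le t+1$, satisfies

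$$
H(Y|U_k)\le2\log t+5\log n+17 .
$$

Its stages can be sampled exactly from fair bits, in expected time polynomial in $N$ and in the bit length of the pmfs given so far.

*Proof.* Set

$$
\ell\triangleq10n,\qquad\theta\triangleq\frac1{t\ell n},\qquad M\triangleq\frac{\ell}{\theta^2}=1000\,t^2n^5 .
$$

> **Algorithm 2** (Step for a centered function $f$)
>
> 1. Let $T$ be the map realized so far, and put $g=Tf$. If $g=0$, do nothing.
> 2. Starting from $g_0=g$, define $\ell$ corrected rounds. The classes of round $i$ are the nonempty preimages under $g_{i-1}$ of four equal subintervals of $[-\|g_{i-1}\|_\infty,\|g_{i-1}\|_\infty]$, with a single class if $g_{i-1}=0$. The function $g_i$ is the image of $g_{i-1}$ under the map that this corrected round realizes. Let $K'$ be the composition of these rounds, and $T'$ its map.
> 3. Choose $s_0$ with $|g(s_0)|=\|g\|_\infty$, and define $T''h\triangleq T'h-\dfrac{h(s_0)}{g(s_0)}\,g_\ell$.
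> 4. Correct $K'$ by Lemma 4 with target $T''$, and apply the resulting kernel to the record.

*Privacy.* On each class of round $i$, the function $g_{i-1}$ varies by at most $\|g_{i-1}\|_\infty/2$. Hence $\|g_\ell\|_\infty\le2^{-\ell}\|g\|_\infty$. We also have

$$
\sigma_{T''h}-\sigma_hK'=-\frac{h(s_0)}{g(s_0)}\,\sigma_{g_\ell}.
$$

This has the form (5), with

$$
\beta=2^{-\ell},\qquad W\sim\mu,\qquad c=-\frac{2^\ell\sum_ig_\ell(W_i)}{M\,g(s_0)}\,\mathbb 1_{\{s_0\}} .
$$

The kernel in line 4 therefore realizes a multiple of $T''$. Since $T''g=0$, the function $f$ is erased exactly.

*Loss.* There are at most $t\ell$ rounds, each with $\beta\le4\cdot2^{-\ell}$, and at most $t$ final corrections. The probability that some kernel $R$ is invoked is thus at most

$$
t(4\ell+1)\,2^{n+1}M\,2^{-\ell}\le10\,t\ell M2^{n-\ell}.
$$

Outside this event, the process can be coupled to agree with the one that runs the same rounds without corrections. In the latter process, the list always has law $\mu$. The position of $S$ in the initial list is uniform and independent of that list and of its evolution. Therefore Lemma 5(ii), summed over the rounds, bounds the probability that this entry is ever dropped. Altogether, the record $U$ satisfies

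$$
\Pr\{S\text{ is not in }U\}\le4t\ell\theta+11\,t\ell M2^{n-\ell}\le\frac4n+1.1\cdot10^5\,n^62^{-7.5n}\le\frac5n,
$$

where we used $t\le2^{n/2}$ and $n\ge5$. Fano's inequality for lists gives $H(S|U)\le1+\log M+5$, and (2) yields the stated bound. The running time is verified in Appendix C. ∎

## V. Converse Results

In Example 1, the loss of $\log(k+1)$ bits is necessary even with full knowledge of the sequence. The next theorem shows that ignorance of the future can alone force essentially the same loss.

**Theorem 3.** Let $Y$ be uniform on $\mathbb F_2^{2k}$, and let $\epsilon\ge0$. For every $\epsilon$-cascade, there are binary functions $X_1,\ldots,X_k$ of $Y$ for which

$$
H(Y|U_k)\ge\log\min\{k,1/\epsilon\}-2,
$$

although some function $U$ of $Y$ is independent of each $X_i$ and has $H(Y|U)=1$.

*Proof.* We choose parities $X_i=\langle a_i,Y\rangle$ with linearly independent $a_i$. There is then a vector $z$ with $\langle a_i,z\rangle=1$ for all $i$, and the unordered pair $U=\{Y,Y+z\}$ proves the last claim.

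Let $h_i$ be $H(Y|U_i)$ in nats. Having chosen $a_1,\ldots,a_{i-1}$, define

$$
w(a)\triangleq\mathbb E\Big[\big(\mathbb E[(-1)^{\langle a,Y\rangle}|U_{i-1}]\big)^2\Big]\in[0,1].
$$

By Parseval's identity and Jensen's inequality, the average of $w$ over all $a$ is $\mathbb E\sum_yp(y|U_{i-1})^2\ge e^{-h_{i-1}}$. The span of the earlier vectors contains at most a fraction $2^{-k-1}$ of all vectors. We can thus choose $a_i$ outside this span with $w(a_i)\ge e^{-h_{i-1}}-2^{-k-1}$. In nats, the Markov property and Pinsker's inequality give

$$
h_i-h_{i-1}=I(Y;U_{i-1}|U_i)\ge I(X_i;U_{i-1})-I(X_i;U_i)\ge\tfrac12w(a_i)-\epsilon\ln2 .
$$

Suppose that $e^{h_k}\le v\triangleq\frac14\min\{k,1/\epsilon\}$. Since $h_i$ is non-decreasing, every $i\le k$ satisfies

$$
e^{h_i}-e^{h_{i-1}}\ge e^{h_{i-1}}(h_i-h_{i-1})\ge\frac12-v2^{-k-2}-v\epsilon\ln2\ge\frac12-\frac1{32}-\frac{\ln2}4>\frac14 .
$$

Summing over $i$ gives $e^{h_k}>k/4\ge v$, a contradiction. ∎

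**Corollary 1.** Let $0\le\epsilon\le1$. The smallest loss that an $\epsilon$-cascade can guarantee, over all sources and all sequences of $k$ binary private variables, lies between $\log\min\{k,1/\epsilon\}-2$ and $\log\min\{k,1/\epsilon\}+10$.

*Proof.* By Theorems 1 and 3, only the upper bound in terms of $\epsilon>0$ remains. Let $M=\lceil2/\epsilon\rceil$. Hide $Y$ at a random position among $M-1$ independent samples from $p_Y$, and never change this list $U$. The loss is at most $\log M\le\log(3/\epsilon)$. For a non-constant $X\in\{0,1\}$,

$$
I(X;U)\le\log\left(1+\frac{\operatorname{Var}(\mathbb E[X|U])}{\operatorname{Var}(X)}\right)\le\log\left(1+\frac1M\right)\le\epsilon,
$$

because $\mathbb E[X|U]$ is an average of $M$ independent copies of $\mathbb E[X|Y]$. ∎

The records in Theorems 1 and 2 are much longer than $Y$. For a single erasure, an alphabet of size $N$ is enough [2]. For a cascade, it is not.

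**Theorem 4.** Let $Y$ be uniform on $[N]$, and consider a cascade whose records take at most $L\ge N$ values. Let $k\ge16\ln(12kL)\ln N$. Draw $f_1,\ldots,f_k$ independently and uniformly from $\{\pm1\}^N$, and declare $X_i=f_i(Y)$. Except with probability at most $(2k)^{-k}$ over this choice,

$$
I(Y;U_k)\le\log(1+144k^2).
$$

*Proof.* For fixed declarations, define the random vector $V_i\triangleq p_{Y|U_i}(\cdot|U_i)-p_Y$ and the number $\chi_i\triangleq N\,\mathbb E\|V_i\|^2$. Since $V_i=\mathbb E[V_{i-1}|U_i]$, the sequence $\chi_i$ is non-increasing. Also $\chi_0<N$, and $I(Y;U_i)\le\log(1+\chi_i)$ by Jensen's inequality. Put $\tau=144k^2$ and $\lambda=4\ln(12kL)$.

Fix $f_1,\ldots,f_{i-1}$ with $\chi_{i-1}>\tau$, and let $\Sigma=\mathbb E[V_{i-1}V_{i-1}^{\mathsf T}]$. For every $h\in\mathbb R^N$,

$$
h^{\mathsf T}\Sigma h=\operatorname{Var}(\mathbb E[h(Y)|U_{i-1}])\le\|h\|^2/N .
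$$

Over the choice of $f_i$, the form $f_i^{\mathsf T}\Sigma f_i$ therefore has mean $\chi_{i-1}/N$ and variance at most $2\operatorname{tr}\Sigma^2\le2\chi_{i-1}/N^2$. By Chebyshev's inequality,

$$
f_i^{\mathsf T}\Sigma f_i\ge\frac{\chi_{i-1}}{2N}\tag{6}
$$

except with probability at most $8/\tau$. By Hoeffding's inequality and a union bound, all pairs $v,v'$ of values of $V_{i-1}$ satisfy

$$
\langle v-v',f_i\rangle^2\le\lambda\|v-v'\|^2\tag{7}
$$

except with probability at most $L^2e^{-\lambda/2}=1/\tau$.

Suppose that (6) and (7) hold. Let $V,V'$ be conditionally independent copies of $V_{i-1}$ given $U_i$. Perfect privacy means that $\langle V_i,f_i\rangle=0$, so

$$
\frac{\chi_{i-1}}N\le2f_i^{\mathsf T}\Sigma f_i=\mathbb E\langle V-V',f_i\rangle^2\le\lambda\,\mathbb E\|V-V'\|^2=\frac{2\lambda}N(\chi_{i-1}-\chi_i).
$$

Thus $\chi_i\le e^{-1/(2\lambda)}\chi_{i-1}$.

Call stage $i$ *bad* if $\chi_{i-1}>\tau$ and this contraction fails. Given the earlier declarations, a stage is bad with probability at most $9/\tau$. If at least $k/2$ stages contract, then $\chi_k\le Ne^{-k/(4\lambda)}\le1$. Hence $\chi_k>\tau$ requires more than $k/2$ bad stages, and this has probability at most $2^k(9/\tau)^{k/2}=(2k)^{-k}$. ∎

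In particular, if $k\le N^{1/4}/7$, a cascade that always retains half of $H(Y)$ needs records of $\Omega(k/\log N)-O(\log N)$ bits. Remark 3 matches this up to factors polylogarithmic in $N$.

**Corollary 2.** Fix a tie-breaking rule in [1, Algorithm 3]. For every sufficiently large $N$, there is a pair $(X,Y)$, with $Y$ uniform on $[N]$ and $|\mathcal X|=O(\log^2N)$, such that the final, perfectly private output of [1, Proposition 3] has utility $O(\log\log N)$ under every ordering of $\mathcal X$. On the same binary declarations, Theorems 1 and 2 both give utility $\log N-O(\log\log N)$.

*Proof.* Take $L=N$ and $k=\lceil32\ln^2N\rceil$, and draw $f_1,\ldots,f_k$ as in Theorem 4. Let $X=(J,f_J(Y))$, where $J$ is uniform on $[k]$ and independent of $Y$. The scheme of [1] erases the indicators of the values of $X$ in turn, and erasing $\mathbb 1_{\{X=(j,b)\}}$ is equivalent to erasing $f_j(Y)$. Its stages never enlarge the alphabet, and they do nothing if independence already holds.

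A run is therefore specified by the order in which the indices $j$ first appear and by the sign $b$ with which each first appears. Theorem 4 applies to each of these $2^kk!$ possibilities. Since $2^kk!\,(2k)^{-k}<1$, some choice of the $f_j$ makes its conclusion hold for all of them. The last claim follows because the rank of these declarations is at most $k+1$. ∎

## VI. Conclusions

Perfect privacy can be imposed one variable at a time, irreversibly and without foresight, at a worst-case loss within ten bits of that of a single mechanism designed in hindsight. What a cascade requires is a long, redundant record. The constant ten has not been optimized. The polynomial-time scheme pays a factor of two in the leading term and an additive $O(\log\log N)$, and it needs a bound on the rank in advance. Whether $\log r_k+O(1)$ is attainable in polynomial time remains open.

## Appendix A

We prove Lemma 1 by bisection, as in [12], [13]. We use the following case of the Brascamp–Lieb inequality [19]: a standard Gaussian vector conditioned on a convex set of positive probability has a covariance matrix whose eigenvalues are at most 1.

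For $M=1$, take $C$ constant. For $M\ge2$, we construct successively finer finite partitions of $\mathbb R^M$, up to null sets, into convex cells of positive probability on each of which $\xi(G)$ has mean zero. The first partition is $\{\mathbb R^M\}$.

Consider a cell $c$ with conditional mean $\bar g_c$ and conditional covariance eigenvalues $\lambda_1(c)\ge\lambda_2(c)\ge\cdots$. For a unit vector $u$ in the plane spanned by two leading eigenvectors, let

$$
\Phi(u)\triangleq\mathbb E\big[\xi(G)\mathbb 1_{\{G\in c,\ \langle G-\bar g_c,u\rangle>0\}}\big].
$$

The function $\Phi$ is continuous and satisfies $\Phi(-u)=-\Phi(u)$, so it vanishes at some $u_c$. Cut $c$ by the hyperplane through $\bar g_c$ with normal $u_c$. Both parts are convex and have positive probability, and $\xi(G)$ has mean zero on each. Cutting every cell in this way gives the next partition.

Let $C_i$ be the cell of the $i$-th partition that contains $G$. Put $\bar G_i=\mathbb E[G|C_i]$ and $Z_i=\langle G-\bar G_i,u_{C_i}\rangle$. The sign of $Z_i$ is determined by $C_{i+1}$, and $(\bar G_i)$ is a martingale bounded in $L^2$. Hence

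$$
\mathbb E|Z_i|=\mathbb E\big|\mathbb E[Z_i|C_{i+1}]\big|\le\mathbb E\|\bar G_{i+1}-\bar G_i\|\longrightarrow0 .
$$

Since $\mathbb EZ_i^4\le16\,\mathbb E\|G\|^4$, Hölder's inequality gives

$$
\mathbb E\lambda_2(C_i)\le\mathbb EZ_i^2\le(\mathbb E|Z_i|)^{2/3}(\mathbb EZ_i^4)^{1/3}\longrightarrow0 .
$$

Finally, $\mathbb E\|G-\bar G_i\|^2\le1+(M-1)\,\mathbb E\lambda_2(C_i)$ by the Brascamp–Lieb inequality. Take $C=C_i$ with $i$ large. ∎

## Appendix B

We prove Lemma 3. Let $q(b)=\Pr\{\operatorname{sgn}A\ne\operatorname{sgn}B\,|\,B=b\}$. Opposite signs imply $|A-B|\ge|B|$, so $\mathbb E[q(B)B^2]\le D$. For every real $z$, the entropy of a Bernoulli($q$) variable is at most $qz+\ln(1+e^{-z})$ nats. Taking $z=\lambda B^2$ with $\lambda>0$ gives

$$
\ln2\cdot H(\operatorname{sgn}A|B)\le\lambda D+\mathbb E\ln(1+e^{-\lambda B^2}).
$$

Since $|Q(g)|\ge|g|$ whenever $|g|\le m$, the last expectation is at most $\ln2\cdot\Pr\{|G|>m\}$ plus

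$$
\frac1{\sqrt{2\pi}}\int_{\mathbb R}\ln(1+e^{-\lambda g^2})\,dg=\frac1{\sqrt{2\lambda}}\sum_{l\ge1}\frac{(-1)^{l+1}}{l^{3/2}}\le\frac{0.542}{\sqrt\lambda}.
$$

With $\lambda=0.42\,D^{-2/3}$, we have

$$
\lambda D+\frac{0.542}{\sqrt\lambda}\le1.257\,D^{1/3}\le\ln2\cdot(6D)^{1/3}.
$$

The claim now follows from (3). ∎

## Appendix C

We verify the running time in Theorem 2. The numbers $2^n$, $M$ and $t\ell$ are polynomial in $N$, and the computations in Remarks 1 and 2 take polynomial time.

In a round, the counts $(a_A,b_A)_A$ take at most $(M+1)^8$ values, each with an explicit rational probability of polynomial bit length. Thus $\Pr\{F\}$ can be computed, and the counts can be sampled given $F$, by enumeration. Given the counts, the marks are placed uniformly at random and the marked entries are uniform in their classes. The remaining entries are independent draws from the law of an unmarked entry. This samples the pair $(W,c)$ of Lemma 5. The matrix realized by a corrected round depends only on the partition and has polynomial bit length.

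It remains to bound the bit length of the accumulated map. Ignore the steps with $g=0$. Let $f_i$ and $s_i$ be the function and the point $s_0$ of the $i$-th remaining step. Let $P_i$ be the product of the matrices of all corrected rounds in the first $i$ of these steps, with $P_0=\mathrm{Id}$, and put $\phi_i(h)=(P_{i-1}h)(s_i)$. These objects have polynomial bit length.

By induction, the map realized after $i$ steps is $(1+2^{n+1-\ell}M)^{-i}P_i\Pi_i$, where $\Pi_0=\mathrm{Id}$ and

$$
\Pi_ih=\Pi_{i-1}h-\frac{\phi_i(\Pi_{i-1}h)}{\phi_i(\Pi_{i-1}f_i)}\,\Pi_{i-1}f_i .
$$

This recursion is Gaussian elimination with nonzero pivots. Hence $\Pi_ih$ is the unique element of $h+\operatorname{span}\{f_1,\ldots,f_i\}$ on which $\phi_1,\ldots,\phi_i$ vanish. By Cramer's rule, $\Pi_i$ has polynomial bit length.

Every random choice in Algorithm 2 therefore has rational probabilities computable in polynomial time. Such choices can be sampled exactly from fair bits in expected polynomial time. ∎
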